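\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\setlist[enumerate,1]{label=\textnormal{(\roman*)}}
\setlist[enumerate,2]{label=\textnormal{(\alph*)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BIL}{\mathrm{BIL}}
\newcommand{\lp}{\lesssim_{p}}

\title{A Short Proof of the Uniform Convergence Rates in Structural
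Nonparametric Cointegrating Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of Duffy's (2015) uniform rates
for kernel estimators of a nonlinear cointegrating relation. As in his
theorem, the regressor may be endogenous, fractionally integrated and heavy
tailed, and the bandwidth may depend on the data. The argument is simpler in
three respects. First, the John--Nirenberg inequality reduces the problem to
a conditional second moment, so that no martingale decomposition is needed.
Second, one calculation of that moment covers both the variance and the bias
of the estimators. Third, no limit theorem for the regressor or its local
time is used. Only classical facts about regular variation and sums of
independent variables are taken without proof.
\end{abstract}

\section{Introduction}

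An integrated regressor spreads its observations over a set that is random
and grows with the sample. To estimate $m_{0}$ globally in the model
\begin{equation}
y_{t}=m_{0}(x_{t})+u_{t},\label{eq:model}
\end{equation}
one must therefore control kernel-weighted sums at all points of the line at
once. When $x_{t}$ is exogenous and $u_{t}$ is a martingale difference,
exponential inequalities for martingales are available for this purpose; for
uniform rates on deterministic intervals under exogeneity, see Chan and Wang
(2014) and Gao, Kanaya, Li and Tj{\o}stheim (2015). Duffy (2015) dispensed
with exogeneity, allowed random bandwidths, and obtained rates on domains
that capture an arbitrarily large share of the sample. His result rests on
uniform bounds for the \emph{covariance} and \emph{zero energy} processes,
\begin{equation}
\sum_{t=1}^{n}f\Bigl(\frac{x_{t}-x}{h}\Bigr)u_{t}
\qquad\text{and}\qquad
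\sum_{t=1}^{n}f\Bigl(\frac{x_{t}-x}{h}\Bigr)\quad\text{with }\int f=0.
\label{eq:two}
\end{equation}

His proof is the only one known to us at this level of generality. It splits
the covariance process into about $n^{2}$ martingales, indexed by a lag and a
forecast horizon. Both quadratic variations of each are bounded in an Orlicz
norm, separately for three ranges of the indices, and an inequality of Bercu
and Touati (2008) is then applied. The bound for the zero energy process
needs a second such analysis. That analysis is imported from Duffy (2016),
as is a uniform limit theorem for local times.

We prove both his order estimates and his rates, starting from the following
observation. If the terms of an adapted sum are bounded by $B$, and at every
date the conditional mean absolute value of the rest of the sum is at most
$B$, then the sum has exponential tails on the scale $B$. Such tails give
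exactly the factor $\log n$ that appears in the rates. It is thus enough to
bound a conditional second moment, which involves only two dates at a time,
and which can be done for the two sums in \eqref{eq:two} together.

The observation is the probabilistic form of the inequality of John and
Nirenberg (1961); see Garsia (1973) and Geiss (2005). The closest precedent
for our use of it is L\^{e} (2022, Sec.~4.2), who reduces Davie's estimate
for additive functionals of Brownian motion to a second moment in the same
way. Fourier inversion is the customary tool for moments of sums such as
\eqref{eq:two}: see Borodin and Ibragimov (1995), Jeganathan (2008), and
Wang and Phillips (2009, 2011, 2016), where it underlies the pointwise limit
theory. None of the results of the works mentioned in this section is
assumed below.

\paragraph*{Notation}
$C$ is a constant whose value may change between appearances. We write
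$a\lesssim b$ for $a\leq Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and
$a_{n}\lp b_{n}$ for $a_{n}=O_{p}(b_{n})$. Constants may depend on the model
and on the functions $f$ and $K$, but not on $n$, dates, lags, locations or
bandwidths. We take $n$ to be sufficiently large throughout, and abbreviate
`with probability approaching one' to w.p.a.1. $\BIL$ is the class of
bounded, integrable, Lipschitz functions on $\R$, and
$\hat f(\lambda):=\int f(x)\ee^{-\ii\lambda x}\dd x$.

\section{Discussion of results}

\subsection{Model and assumptions}

The data follow \eqref{eq:model}, and the conditions below are always in
force.

\begin{assumption}\label{ass:dgp}~
\begin{enumerate}
\item The pairs $(\epsilon_{t},\eta_{t})$, $t\in\mathbb{Z}$, are i.i.d. For
some $\alpha\in(0,2]$ and some positive sequence $\{\sigma_{k}\}$, regularly
varying with index $1/\alpha$, $\sigma_{k}^{-1}\sum_{t=1}^{k}\epsilon_{t}$
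has a nondegenerate strictly $\alpha$-stable limit law. The function
$\psi(\lambda):=\E\ee^{\ii\lambda\epsilon_{0}}$ is in $L^{p_{0}}$ for some
$p_{0}\in[1,\infty)$. Further, $\E\eta_{0}=0$,
$\E|\epsilon_{0}\eta_{0}|<\infty$ and $\E|\eta_{0}|^{q_{0}}<\infty$, where
$q_{0}>2$.
\item $x_{t}=\sum_{s=1}^{t}v_{s}$ and
$v_{t}=\sum_{k\geq0}\phi_{k}\epsilon_{t-k}$, where one of the following
holds, with $H\in(\frac13,1)$ and $\{\pi_{k}\}$ positive and slowly varying:
\begin{enumerate}
\item $H=1/\alpha$, $\sum|\phi_{k}|<\infty$ and $\phi:=\sum\phi_{k}\neq0$;
\item $H>1/\alpha$ and $\phi_{k}\sim k^{H-1-1/\alpha}\pi_{k}$;
\item $H<1/\alpha$, $\phi_{k}\sim k^{H-1-1/\alpha}\pi_{k}$ and
$\sum\phi_{k}=0$.
\end{enumerate}
\item $u_{t}=\sum_{m\geq0}\theta_{m}\eta_{t-m}$, where
$\sum m|\theta_{m}|<\infty$.
\end{enumerate}
\end{assumption}

For $k\geq1$, let $c_{k}:=|\phi|$ in case (a), and
$c_{k}:=|H-1/\alpha|^{-1}k^{H-1/\alpha}\pi_{k}$ otherwise. The norming
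sequences
\[
d_{k}:=\sigma_{k}c_{k},\qquad e_{k}:=k/d_{k}
\]
vary regularly, with indices $H$ and $1-H$.

\begin{assumption}
$m_{0}\in C^{2}(\R)$.
\end{assumption}

\begin{assumption}\label{ass:est}~
\begin{enumerate}
\item The kernel $K\in\BIL$ vanishes outside $[-c_{K},c_{K}]$, and satisfies
$\int K=1$ and $\int zK(z)\dd z=0$.
\item The bandwidth $h_{n}$, which may be random, lies in
$\mathscr{H}_{n}:=[\underline{h}_{n},\overline{h}]$ w.p.a.1. Here
$\overline{h}<\infty$, and $\underline{h}_{n}^{-1}\lesssim e_{n}n^{-2r_{0}}$
for some $r_{0}>0$.
\end{enumerate}
\end{assumption}

\begin{rem}
These are Assumptions 1--3 of Duffy (2015), except that his condition
$\sum m^{7/6}|\theta_{m}|<\infty$ has been weakened.
\end{rem}

\subsection{Order estimates}

Setting $h=h_{n}$ and $x=d_{n}a$ in the following gives Theorem 2.1 of Duffy
(2015).

\begin{thm}\label{thm:order}
For every $f\in\BIL$,
\begin{equation}
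\sup_{h\in\mathscr{H}_{n}}\sup_{x\in\R}\frac{1}{(e_{n}h)^{1/2}}
\biggl|\sum_{t=1}^{n}f\Bigl(\frac{x_{t}-x}{h}\Bigr)u_{t}\biggr|
\lp(1+n^{1/q_{0}-r_{0}})\log n.\label{eq:cov}
\end{equation}
For every $f\in\BIL$ with $\int f=0$ and $\int|zf(z)|\dd z<\infty$,
\begin{equation}
\sup_{h\in\mathscr{H}_{n}}\sup_{x\in\R}\frac{1}{(e_{n}h)^{1/2}}
\biggl|\sum_{t=1}^{n}f\Bigl(\frac{x_{t}-x}{h}\Bigr)\biggr|
\lp\log n.\label{eq:zero}
\end{equation}
\end{thm}

Both bounds are deduced in Section~\ref{sec:order} from
Proposition~\ref{prop:max}.

\subsection{Rates of uniform convergence}

Given $x\in\R$, put $z_{t}:=(x_{t}-x)/h_{n}$ and $Z_{t}:=(1,z_{t})'$. The
Nadaraya--Watson and local linear estimators are
\[
\hat m(x):=\frac{\sum_{t}K(z_{t})y_{t}}{\sum_{t}K(z_{t})},\qquad
\hat m_{L}(x):=(1,0)\Bigl[\sum_{t}K(z_{t})Z_{t}Z_{t}'\Bigr]^{-1}
\sum_{t}K(z_{t})Z_{t}y_{t},
\]
with sums over $1\leq t\leq n$. Define
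\[
\Lc_{n}^{f}(x):=\frac{1}{e_{n}h_{n}}\sum_{t=1}^{n}f(z_{t}),\qquad
A_{n}^{\varepsilon}:=\{x\in\R\mid\Lc_{n}^{K}(x)\geq\varepsilon\}.
\]
Let $\tilde A_{n}^{\varepsilon}$ consist of the points within distance
$c_{K}h_{n}$ of $A_{n}^{\varepsilon}$, and let
$\overline{m}_{i}(A):=\sup_{x\in A}|m_{0}^{(i)}(x)|$. The main result is
Theorem 2.2 of Duffy (2015).

\begin{thm}\label{thm:rates}
Let $r_{0}\geq1/q_{0}$ and $\varepsilon>0$. Then
\begin{equation}
\varepsilon\sup_{x\in A_{n}^{\varepsilon}}|\hat m(x)-m_{0}(x)|
\lp h_{n}^{2}\biggl[\overline{m}_{1}(\tilde A_{n}^{\varepsilon})
\frac{\log n}{h_{n}^{3/2}e_{n}^{1/2}}
+\overline{m}_{2}(\tilde A_{n}^{\varepsilon})\biggr]
+\frac{\log n}{(e_{n}h_{n})^{1/2}},\label{eq:nw}
\end{equation}
and, provided $\mu_{2}:=\int z^{2}K(z)\dd z\neq0$,
\begin{equation}
\varepsilon\sup_{x\in A_{n}^{\varepsilon}}|\hat m_{L}(x)-m_{0}(x)|
\lp h_{n}^{2}\overline{m}_{2}(\tilde A_{n}^{\varepsilon})
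+\frac{\log n}{(e_{n}h_{n})^{1/2}}.\label{eq:ll}
\end{equation}
\end{thm}

\begin{rem}
The condition $\mu_{2}\neq0$ says that the limiting design matrix of the
local linear fit is nonsingular. It is implicit in Duffy (2015), who
introduces $K$ as a density, and whose proof takes that matrix to be positive
definite. We do not require $K\geq0$.
\end{rem}

\begin{rem}
The domains are called maximal because, for small $\varepsilon$, they omit
only a small fraction of the observations: see (5.4) in Duffy (2016), and
Proposition 2.3 in Duffy (2015) for a variant in the Brownian case. These
descriptions of the domains are separate from Theorem~\ref{thm:rates}, and we
neither use nor reprove them.
\end{rem}

Theorem~\ref{thm:rates} is proved in Section~\ref{sec:rates}.

\section{Preliminaries}

Let $\F_{s}$ be generated by $\{(\epsilon_{r},\eta_{r})\}_{r\leq s}$, and
write $\E_{s}:=\E[\,\cdot\mid\F_{s}]$ and $a_{j}:=\sum_{i=0}^{j}\phi_{i}$.
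For $s\geq0$ and $t=s+l>s$,
\begin{equation}
x_{t}=\sum_{j=0}^{l-1}a_{j}\epsilon_{t-j}
+(\text{an }\F_{s}\text{-measurable term}).\label{eq:split}
\end{equation}

We use the uniform convergence theorem, Potter's bounds and Karamata's
theorem for regular variation (Bingham, Goldie and Teugels, 1987, Thms
1.5.2, 1.5.6 and 1.5.11). They give $|a_{k}|\sim c_{k}$, and
$\sigma_{l}\lesssim\sigma_{k}$ for $l\leq k$. Hence, for a large enough fixed
integer $k_{0}\geq2p_{0}+2$,
\begin{equation}
|a_{j}|\asymp c_{k}\quad(k\geq k_{0},\ k/2\leq j\leq2k),\qquad
\frac{c_{l\vee k}}{c_{l}}\lesssim1+\frac{d_{k}}{d_{l}}.\label{eq:coef}
\end{equation}
They also give
\begin{equation}
\sum_{k=1}^{n}d_{k}^{-1}\lesssim e_{n},\qquad
\sum_{k=1}^{\infty}(1+c_{k})d_{k}^{-3}<\infty,\qquad
\Bigl(\sum_{k=1}^{n}d_{k}^{-2}\Bigr)^{2}\lesssim e_{n}.\label{eq:sums}
\end{equation}
The middle series converges because the indices $-3H$ and $-2H-1/\alpha$ are
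below $-1$. The last bound follows from the first two by the Cauchy--Schwarz
inequality.

Two facts about domains of attraction are needed (Ibragimov and Linnik, 1971,
Sec.~2.6): $-\log|\psi|$ is regularly varying at zero with index $\alpha$,
and $\E|\epsilon_{0}|^{p}<\infty$ for $0<p<\alpha$. Set
\[
w(\lambda):=|\lambda|\wedge1,\qquad
J_{k}:=\{j\in\mathbb{N}\mid k/2\leq j<k\},\qquad
\Psi_{kj}(\lambda):=|\psi(a_{j}\lambda)|^{\#J_{k}}.
\]
The function $w$ is subadditive, and $w(c\lambda)\leq(1+|c|)w(\lambda)$. By
the inequality between the arithmetic and geometric means, for any real
numbers $\lambda_{j}$,
\begin{equation}
\prod_{j\in J_{k}}|\psi(a_{j}\lambda_{j})|
\leq\frac{1}{\#J_{k}}\sum_{j\in J_{k}}\Psi_{kj}(\lambda_{j}).\label{eq:amgm}
\end{equation}
Thanks to \eqref{eq:amgm}, the only characteristic function estimate we need
is the familiar one from the local limit theorem for i.i.d.\ sums.

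\begin{lem}\label{lem:cf}
$\int w^{p}\,\Psi_{kj}\lesssim d_{k}^{-1-p}$ for $k\geq k_{0}$, $j\in J_{k}$
and $p\in\{0,1,2\}$.
\end{lem}

Next is the John--Nirenberg inequality. We retain the factor
$\sum\E|\xi_{t}|$, since it will allow the bound to be integrated over all
locations.

\begin{lem}\label{lem:jn}
Let $\{\xi_{t}\}$ be adapted to $\{\F_{t}\}$, and
$S_{t}:=\xi_{1}+\dots+\xi_{t}$. Suppose that, for a constant $B>0$,
$|\xi_{t}|\leq B$ and $\E_{s}|S_{n}-S_{s}|\leq B$ a.s., for all
$1\leq t\leq n$ and $0\leq s\leq n$. Then for every integer $k\geq0$,
\[
\Prob\{|S_{n}|>(5k+1)B\}\leq2^{-k}B^{-1}\sum_{t=1}^{n}\E|\xi_{t}|.
\]
\end{lem}

\begin{lem}\label{lem:range}
For some $\gamma>0$, the event
$\Omega_{n}:=\{\max_{t\leq n}|x_{t}|\leq n^{\gamma}\}$ occurs w.p.a.1.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
Let $N:=\#J_{k}=\lfloor k/2\rfloor$. By Assumption~\ref{ass:dgp}(i),
$-k\log|\psi(1/\sigma_{k})|$ has a positive limit. Potter's bounds then
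provide $c,\delta>0$ such that
$|\psi(z/\sigma_{k})|^{N}\leq\exp(-c|z|^{\alpha/2})$ for
$1\leq|z|\leq\delta\sigma_{k}$. Some integer power of $\psi$ is integrable,
and so is the characteristic function of a density; thus
$\bar\psi:=\sup_{|z|>\delta}|\psi(z)|<1$. Substituting $z=a_{j}\lambda$,
\begin{align*}
\int w^{p}\,\Psi_{kj}
&\leq|a_{j}|^{-1-p}\int_{|z|\leq\delta}|z|^{p}|\psi(z)|^{N}\dd z
+|a_{j}|^{-1}\bar\psi^{N-p_{0}}\int|\psi|^{p_{0}}\\
&\lesssim(c_{k}\sigma_{k})^{-1-p}+c_{k}^{-1}\bar\psi^{N-p_{0}}
\lesssim d_{k}^{-1-p}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jn}]
For $y>0$, let $D_{y}:=\{\max_{t\leq n}|S_{t}|>y\}$. Let $\tau\leq\tau'$ be
the first dates at which $|S_{t}|$ exceeds $y$ and $y+5B$ respectively, each
being set to $n$ if there is no such date. Then
$D_{y}\in\F_{\tau}\subset\F_{\tau'}$. Since $|S_{\tau}|\leq y+B$, we have
$|S_{\tau'}-S_{\tau}|>4B$ on $D_{y+5B}$. The hypothesis on
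$\E_{s}|S_{n}-S_{s}|$ extends to stopping times, by partitioning according to
their values. Therefore
\[
4B\,\Prob(D_{y+5B})
\leq\E\,\ind_{D_{y}}\bigl(|S_{n}-S_{\tau}|+|S_{n}-S_{\tau'}|\bigr)
\leq2B\,\Prob(D_{y}).
\]
Iterate from $y=B$, and bound $\Prob(D_{B})$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
As $H<1$, there is a $p\in(0,\alpha)$ with $\sum|\phi_{k}|^{p}<\infty$. For
independent variables $X_{k}$ we have $\E|\sum X_{k}|^{p}\leq2\sum\E|X_{k}|^{p}$
if $p\leq1$, and also if $1<p\leq2$ and the $X_{k}$ are centred (von Bahr and
Esseen, 1965). When $\alpha>1$, $\sigma_{k}=o(k)$ forces $\E\epsilon_{0}=0$.
So in all cases $\E|v_{0}|^{p}<\infty$. With $\gamma=1+2/p$,
$\Prob(\Omega_{n}^{c})\leq n\Prob\{|v_{0}|>n^{2/p}\}\lesssim n^{-1}$.
\end{proof}

\section{Controlling both processes at once}\label{sec:control}

Fix $f\in\BIL$. Let $\zeta_{t}$ be a function of $(\epsilon_{t},\eta_{t})$.
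The function may depend on $n$ but not on $t$, and we suppose
$|\zeta_{t}|\leq T_{n}\lesssim n$. We assume one of the following, which
correspond to the covariance and zero energy processes:
\begin{itemize}
\item[(C)] $\E\zeta_{0}=0$ and
$\E\zeta_{0}^{2}+\E|\zeta_{0}\epsilon_{0}|\lesssim1$;
\item[(Z)] $\zeta_{t}\equiv1$, $\int f=0$ and $\int|zf(z)|\dd z<\infty$.
\end{itemize}
The inverse bandwidth $b$ will range over
$\mathscr{B}_{n}:=[1/\overline{h},\,1+1/\underline{h}_{n}]$. This interval
has length at least one, and on it
$1\lesssim b\lesssim e_{n}n^{-2r_{0}}\lesssim n$. For
$(a,b)\in\R\times\mathscr{B}_{n}$ and a lag $m\geq0$, put
\[
g(x):=b^{1/2}f(bx-a),\qquad\xi_{t}:=g(x_{t})\zeta_{t-m},\qquad
\Sc_{nm}(a,b):=\sum_{t=1}^{n}\xi_{t}.
\]
With $\Delta_{n}:=e_{n}^{1/2}(1+T_{n}n^{-r_{0}})$, we have
\begin{equation}
\int|g|+\int g^{2}\lesssim1,\qquad|\xi_{t}|\lesssim\Delta_{n}.\label{eq:g}
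\end{equation}

\begin{prop}\label{prop:max}
Uniformly in $m\geq0$,
\[
\E\Bigl[\ind_{\Omega_{n}}\sup_{\R\times\mathscr{B}_{n}}|\Sc_{nm}|\Bigr]
\lesssim(1+m)\Delta_{n}\log n.
\]
\end{prop}

The hypothesis of Lemma~\ref{lem:jn} is supplied by the next lemma, which is
proved after the proposition.

\begin{lem}\label{lem:moment}
Uniformly in $m$, $(a,b)$ and $0\leq s\leq n$,
\[
\E_{s}\biggl|\sum_{t=s+1}^{n}\xi_{t}\biggr|\lesssim(1+m)\Delta_{n}
\quad\text{a.s.}
\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
By \eqref{eq:g} and Lemma~\ref{lem:moment}, Lemma~\ref{lem:jn} applies at
every $(a,b)$, with $B=C(1+m)\Delta_{n}\geq1$. Let $\Lambda_{k}$ be the area
of the subset of the strip $\R\times\mathscr{B}_{n}$ on which
$|\Sc_{nm}|>(5k+1)B$. Since
$\int\E|\xi_{t}|\dd a=b^{1/2}\E|\zeta_{0}|\int|f|\lesssim n^{1/2}$, Fubini's
theorem gives
\[
\E\Lambda_{k}\leq2^{-k}\sum_{t=1}^{n}\int_{\mathscr{B}_{n}}\int_{\R}
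\E|\xi_{t}|\dd a\dd b\lesssim2^{-k}n^{5/2}.
\]
On $\Omega_{n}$, the Lipschitz constant of $\Sc_{nm}$ on the strip is at most
$CT_{n}n^{\gamma+3/2}\leq n^{\gamma+3}$. So if $|\Sc_{nm}|$ exceeds $(5k+2)B$
at some point, it exceeds $(5k+1)B$ on a square of side
$\frac12n^{-\gamma-3}$ within the strip. By Markov's inequality applied to
$\Lambda_{k}$,
\[
\Prob\bigl(\Omega_{n}\cap\{\sup|\Sc_{nm}|>(5k+2)B\}\bigr)
\leq1\wedge Cn^{2\gamma+9}2^{-k}.
\]
The expectation in the proposition is therefore at most
$2B+5B\sum_{k\geq0}(1\wedge Cn^{2\gamma+9}2^{-k})\lesssim B\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $L:=k_{0}+2m$. We shall show that, for $t=s+l$ and $l,k>L$,
\begin{gather}
\E_{s}\xi_{t}^{2}\lesssim d_{l}^{-1},\label{eq:diag}\\
|\E_{s}\xi_{t}\xi_{t+k}|\lesssim(1+m)^{2}
\bigl[d_{l}^{-2}d_{k}^{-2}+d_{l}^{-1}(1+c_{k})d_{k}^{-3}\bigr].\label{eq:off}
\end{gather}
These imply the lemma. The terms with $t\leq s+L$ contribute at most
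$CL\Delta_{n}$, by \eqref{eq:g}. Square the sum of the remaining terms. Use
$2|\xi_{t}\xi_{t'}|\leq\xi_{t}^{2}+\xi_{t'}^{2}$ and \eqref{eq:diag} when
$|t-t'|\leq L$, and \eqref{eq:off} otherwise. By \eqref{eq:sums},
\[
\E_{s}\biggl(\sum_{t=s+L+1}^{n}\xi_{t}\biggr)^{2}
\lesssim Le_{n}+(1+m)^{2}e_{n}\lesssim(1+m)^{2}\Delta_{n}^{2},
\]
and the lemma follows by the Cauchy--Schwarz inequality.

Note that $l,k>L$ places $m$ below every element of $J_{l}$ and $J_{k}$.
Thus the part $\sum_{j\in J_{l}}a_{j}\epsilon_{t-j}$ of \eqref{eq:split} is
independent of $\F_{s}$, $\zeta_{t-m}$ and the rest of $x_{t}$, taken
jointly. By \eqref{eq:amgm} and Lemma~\ref{lem:cf}, it has a density bounded
by $Cd_{l}^{-1}$. Hence
$\E_{s}\xi_{t}^{2}\lesssim d_{l}^{-1}\E\zeta_{0}^{2}\int g^{2}$, which gives
\eqref{eq:diag}.

For \eqref{eq:off}, observe that $x_{t}$ and $x_{t+k}$ differ by
$\F_{s}$-measurable terms from
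\[
Y:=\sum_{j=0}^{l-1}a_{j}\epsilon_{t-j},\qquad
Y':=\sum_{i=0}^{k-1}a_{i}\epsilon_{t+k-i}
+\sum_{j=0}^{l-1}a_{j+k}\epsilon_{t-j}.
\]
Let $W:=\zeta_{t-m}\zeta_{t+k-m}$, so that $(W,Y,Y')$ is independent of
$\F_{s}$. Write $\chi(z):=\E\zeta_{0}\ee^{\ii z\epsilon_{0}}$. The function
$\Phi(\lambda,\mu):=\E W\ee^{\ii(\lambda Y+\mu Y')}$ factorises over dates.
Discarding some factors of modulus at most one,
\begin{equation}
|\Phi(\lambda,\mu)|\leq|\chi(a_{m}\mu)\,\chi(a_{m}\lambda+a_{m+k}\mu)|
\prod_{i\in J_{k}}|\psi(a_{i}\mu)|
\prod_{j\in J_{l}}|\psi(a_{j}\nu_{j})|,\label{eq:Phi}
\end{equation}
where $\nu_{j}:=\lambda+(a_{j+k}/a_{j})\mu$. By \eqref{eq:amgm}, the two
products together are bounded by the average of
$\Psi_{ki}(\mu)\Psi_{lj}(\nu_{j})$ over $(i,j)\in J_{k}\times J_{l}$. In
particular $\Phi$ is integrable, so the signed measure
$\E[W\ind\{(Y,Y')\in\cdot\}]$ has a density given by Fourier inversion.
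Integrating translates of $g$ against this density, we obtain by Fubini's
theorem
\begin{equation}
|\E_{s}\xi_{t}\xi_{t+k}|\leq\frac{1}{(2\pi)^{2}}
\iint|\hat g(\lambda)\hat g(\mu)\Phi(\lambda,\mu)|\dd\lambda\dd\mu.
\label{eq:inv}
\end{equation}

One of $\chi$ and $\hat g$ vanishes at the origin, and this is the only step
at which the two cases differ. Under (C), $|\hat g|\lesssim1$ and
$|\chi(z)|=|\E\zeta_{0}(\ee^{\ii z\epsilon_{0}}-1)|\lesssim w(z)$. Under (Z),
$|\chi|\leq1$ and
$|\hat g(\lambda)|=b^{-1/2}|\hat f(\lambda/b)|\lesssim w(\lambda)$. Now
$|a_{m}|\lesssim1+m$, because $\{\phi_{i}\}$ is bounded. By \eqref{eq:coef},
$|a_{m+k}|\lesssim c_{k}$, and
$|a_{j+k}/a_{j}|\lesssim c_{l\vee k}/c_{l}\lesssim1+d_{k}/d_{l}$ for
$j\in J_{l}$. So in either case, and for each $j\in J_{l}$,
\begin{align*}
|\hat g(\lambda)\hat g(\mu)\chi(a_{m}\mu)\chi(a_{m}\lambda+a_{m+k}\mu)|
&\lesssim(1+m)^{2}w(\mu)\bigl[w(\lambda)+(1+c_{k})w(\mu)\bigr]\\
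&\lesssim(1+m)^{2}w(\mu)
\bigl[w(\nu_{j})+(1+c_{k}+d_{k}/d_{l})w(\mu)\bigr].
\end{align*}
Insert this and \eqref{eq:Phi} into \eqref{eq:inv}, and in the $(i,j)$ term
of the average change variables from $(\lambda,\mu)$ to $(\nu_{j},\mu)$. The
Jacobian is one and the variables separate. By Lemma~\ref{lem:cf}, each term
is at most a constant times
\[
(1+m)^{2}\bigl[d_{l}^{-2}d_{k}^{-2}
+(1+c_{k}+d_{k}/d_{l})\,d_{l}^{-1}d_{k}^{-3}\bigr],
\]
which proves \eqref{eq:off}.
\end{proof}

\section{Proofs of the order estimates}\label{sec:order}

Take $b=1/h$ and $a=x/h$, so that $g(x_{t})=h^{-1/2}f((x_{t}-x)/h)$.

\subsection{The zero energy process}

Proposition~\ref{prop:max} in case (Z), with $m=0$ and $T_{n}=1$, gives
\eqref{eq:zero} by Markov's inequality and Lemma~\ref{lem:range}.\qed

\subsection{The covariance process}

Fix $M$ with $\Prob\{|\epsilon_{0}|\leq M\}\geq\frac12$, and set
\[
\zeta_{t}:=\eta_{t}\ind\{|\eta_{t}|\leq n^{1/q_{0}}\}
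-\kappa_{n}\ind\{|\epsilon_{t}|\leq M\},
\]
where the constant $\kappa_{n}$ makes $\E\zeta_{0}=0$. The second indicator
keeps $\E|\zeta_{0}\epsilon_{0}|$ bounded even when $\epsilon_{0}$ has no
mean. Because $\E\eta_{0}=0$,
\[
|\kappa_{n}|+\E|\eta_{0}-\zeta_{0}|
\lesssim\E|\eta_{0}|\ind\{|\eta_{0}|>n^{1/q_{0}}\}\lesssim n^{1/q_{0}-1}.
\]
In particular (C) holds, with $T_{n}=Cn^{1/q_{0}}$. For all
$(a,b)\in\R\times\mathscr{B}_{n}$,
\[
\biggl|\sum_{t=1}^{n}g(x_{t})u_{t}\biggr|
\leq\sum_{m=0}^{\infty}|\theta_{m}|
\biggl[\sup_{\R\times\mathscr{B}_{n}}|\Sc_{nm}|
+Ce_{n}^{1/2}n^{-r_{0}}\sum_{t=1}^{n}|\eta_{t-m}-\zeta_{t-m}|\biggr].
\]
By Proposition~\ref{prop:max}, the expectation of the right side over
$\Omega_{n}$ is at most a constant times
\[
\sum_{m=0}^{\infty}|\theta_{m}|
\bigl[(1+m)\Delta_{n}\log n+e_{n}^{1/2}n^{1/q_{0}-r_{0}}\bigr]
\lesssim e_{n}^{1/2}(1+n^{1/q_{0}-r_{0}})\log n.
\]
Markov's inequality and Lemma~\ref{lem:range} now give \eqref{eq:cov}.\qed

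\section{Proofs of the convergence rates}\label{sec:rates}

We compare every kernel sum with the denominator $\Lc_{n}^{K}(x)$ at the same
point $x$. Duffy (2015, Lemma 6.1) makes this comparison for the local linear
design matrix. Making it for the bias as well removes the need to bound
$\sup_{x}\Lc_{n}^{|K|}(x)$, and with it the need for a local time limit.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $\rho_{n}:=(e_{n}h_{n})^{-1/2}\log n$, which is $o_{p}(1)$ by
Assumption~\ref{ass:est}(ii), and let $K^{[p]}(z):=z^{p}K(z)$. If $f$ is
Lipschitz with compact support, then \eqref{eq:zero} applied to $f-K\int f$
gives
\begin{equation}
\sup_{x\in\R}\Bigl|\Lc_{n}^{f}(x)-\Lc_{n}^{K}(x)\int f\Bigr|\lp\rho_{n}.
\label{eq:ratio}
\end{equation}
For $x\in A_{n}^{\varepsilon}$ and each $t$ with $K(z_{t})\neq0$, Taylor's
theorem yields
\[
y_{t}=m_{0}(x)+h_{n}m_{0}'(x)z_{t}+R_{t}+u_{t},\qquad
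|R_{t}|\leq\tfrac12c_{K}^{2}h_{n}^{2}
\overline{m}_{2}(\tilde A_{n}^{\varepsilon}).
\]
For $p\in\{0,1\}$, put
$V_{p}(x):=(e_{n}h_{n})^{-1}\sum_{t}K^{[p]}(z_{t})(R_{t}+u_{t})$. Bound the
part involving $R_{t}$ using \eqref{eq:ratio} with $f=|K^{[p]}|$, and the
part involving $u_{t}$ using \eqref{eq:cov} with $f=K^{[p]}$. Since
$r_{0}\geq1/q_{0}$, and $\Lc_{n}^{K}\geq\varepsilon$ on
$A_{n}^{\varepsilon}$,
\begin{equation}
\varepsilon\sup_{x\in A_{n}^{\varepsilon}}
\frac{|V_{p}(x)|}{\Lc_{n}^{K}(x)}
\lp(\varepsilon+\rho_{n})h_{n}^{2}
\overline{m}_{2}(\tilde A_{n}^{\varepsilon})+\rho_{n}
\lp h_{n}^{2}\overline{m}_{2}(\tilde A_{n}^{\varepsilon})+\rho_{n}.
\label{eq:V}
\end{equation}

For the Nadaraya--Watson estimator,
\[
\hat m(x)-m_{0}(x)
=\frac{h_{n}m_{0}'(x)\Lc_{n}^{K^{[1]}}(x)+V_{0}(x)}{\Lc_{n}^{K}(x)}.
\]
As $\int K^{[1]}=0$, \eqref{eq:ratio} shows that
$\sup_{x}|\Lc_{n}^{K^{[1]}}(x)|\lp\rho_{n}$. Together with \eqref{eq:V}, this
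gives \eqref{eq:nw}.

For the local linear estimator, let
$\Gamma_{n}(x):=[\Lc_{n}^{K^{[i+j]}}(x)/\Lc_{n}^{K}(x)]_{i,j=0,1}$. By
\eqref{eq:ratio},
$\Gamma_{n}(x)=\operatorname{diag}(1,\mu_{2})+O_{p}(\rho_{n}/\varepsilon)$
uniformly on $A_{n}^{\varepsilon}$. So w.p.a.1 its inverse exists and is
bounded by a constant on that set. The local linear fit reproduces linear
functions exactly, whence
\[
\hat m_{L}(x)-m_{0}(x)
=(1,0)\,\Gamma_{n}(x)^{-1}\,\frac{(V_{0}(x),V_{1}(x))'}{\Lc_{n}^{K}(x)},
\]
and \eqref{eq:ll} follows from \eqref{eq:V}.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\item \textsc{Bercu, B., and A. Touati} (2008): ``Exponential inequalities
for self-normalized martingales with applications,'' \emph{Annals of Applied
Probability}, 18, 1848--1869.
\item \textsc{Bingham, N. H., C. M. Goldie, and J. L. Teugels} (1987):
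\emph{Regular Variation}. Cambridge University Press.
\item \textsc{Borodin, A. N., and I. A. Ibragimov} (1995): ``Limit theorems
for functionals of random walks,'' \emph{Proceedings of the Steklov Institute
of Mathematics}, 195.
\item \textsc{Chan, N., and Q. Wang} (2014): ``Uniform convergence for
nonparametric estimators with nonstationary data,'' \emph{Econometric
Theory}, 30, 1110--1133.
\item \textsc{Duffy, J. A.} (2015): ``Uniform convergence rates over maximal
domains in structural nonparametric cointegrating regression,''
arXiv:1505.01787. Later published in \emph{Econometric Theory}; our numbering
refers to the arXiv version.
\item \textsc{Duffy, J. A.} (2016): ``A uniform law for convergence to the
local times of linear fractional stable motions,'' \emph{Annals of Applied
Probability}, 26, 45--72.
\item \textsc{Gao, J., S. Kanaya, D. Li, and D. Tj{\o}stheim} (2015):
``Uniform consistency for nonparametric estimators in null recurrent time
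series,'' \emph{Econometric Theory}, 31, 911--952.
\item \textsc{Garsia, A. M.} (1973): \emph{Martingale Inequalities: Seminar
Notes on Recent Progress}. Benjamin.
\item \textsc{Geiss, S.} (2005): ``Weighted BMO and discrete time hedging
within the Black--Scholes model,'' \emph{Probability Theory and Related
Fields}, 132, 13--38.
\item \textsc{Ibragimov, I. A., and Yu. V. Linnik} (1971): \emph{Independent
and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\item \textsc{Jeganathan, P.} (2008): ``Limit theorems for functionals of
sums that converge to fractional Brownian and stable motions,'' Cowles
Foundation Discussion Paper 1649.
\item \textsc{John, F., and L. Nirenberg} (1961): ``On functions of bounded
mean oscillation,'' \emph{Communications on Pure and Applied Mathematics},
14, 415--426.
\item \textsc{L\^{e}, K.} (2022): ``Quantitative John--Nirenberg inequality
for stochastic processes of bounded mean oscillation,'' arXiv:2210.15736.
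\item \textsc{von Bahr, B., and C.-G. Esseen} (1965): ``Inequalities for the
$r$th absolute moment of a sum of random variables, $1\leq r\leq2$,''
\emph{Annals of Mathematical Statistics}, 36, 299--303.
\item \textsc{Wang, Q., and P. C. B. Phillips} (2009): ``Structural
nonparametric cointegrating regression,'' \emph{Econometrica}, 77,
1901--1948.
\item \textsc{Wang, Q., and P. C. B. Phillips} (2011): ``Asymptotic theory
for zero energy functionals with nonparametric regression applications,''
\emph{Econometric Theory}, 27, 235--259.
\item \textsc{Wang, Q., and P. C. B. Phillips} (2016): ``Nonparametric
cointegrating regression with endogeneity and long memory,''
\emph{Econometric Theory}, 32, 359--401.
\end{list}
\endgroup

\end{document}
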